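# WHAT DOES A HIDDEN LAYER REMEMBER? SHARP CHECKPOINT INFORMATION BOUNDARIES FOR TWO-LAYER LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-free model merging could weight each expert correctly if its input covariance could be read from its checkpoint. For a single linear layer this is impossible. We ask whether it remains impossible when the same regression is trained as a product of two matrices, and find sharp thresholds. With $n$ inputs, $m$ outputs and width at least $n+m$, the limit of gradient flow generically determines the normalized covariance up to a discrete set if and only if $m(m-1)/2\ge n-1$. This holds although the learned function does not depend on the covariance. We compute the dimension of the ambiguity at every width $h\ge n$. After $T$ steps of gradient descent, the compatible tasks are generically finite in number if and only if $m(T-1)\ge n$. For small updates and long runs from orthonormal features and a zero head, we determine exactly which tasks share a checkpoint, and we estimate the covariance by one Lyapunov equation. Checkpoint-only merging can then attain the oracle response objective, which no rule based on the end-to-end updates can guarantee.

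## 1 INTRODUCTION

Merging linear experts is a least-squares problem once their input covariances are known (Jin et al., 2023). Data-free methods must replace these covariances with something computed from the weights. Their accuracy is therefore limited by what the weights record.

Anonymous (2027) establishes such a limit for linear regression trained by full-batch gradient descent (GD). When the labels are unknown, every positive-definite normalized covariance on the row space of the update is compatible with the checkpoint. Ambiguity can persist even when the labels are known. This *checkpoint information boundary* motivates the isotropic task cores of that paper's merging method, ITCF.

The boundary is proved for one trainable matrix, while ITCF is applied to networks in which trainable matrices are composed. This suggests a question: *does the boundary survive a single hidden layer?* We keep the data, loss, optimizer and class of linear predictors, and only write $W=VU$. At convergence the predictor equals the label map, whatever the covariance. Any information must then lie in which factorization training selects.

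The factorization keeps two records of the training path. One is the signed area swept out by the path, which survives in the limit of gradient flow. The other is the sum of its squared steps, which appears as a drift in the balance between the layers. We determine when these records suffice.

Our contributions are:

- For gradient flow, we find the exact dimension of the generic covariance ambiguity at every width $h\ge n$. In wide networks it vanishes exactly when $\binom m2\ge n-1$. The update may have any size.
- For $T$ steps of GD, we find the corresponding dimension. It vanishes exactly when $m(T-1)\ge n$, so two steps suffice for a square layer.
- In a small-update regime, we characterize all tasks that share a checkpoint, with no genericity assumption. This yields a closed-form covariance estimator and oracle-optimal merging.

## 2 Related Work

**Covariances from checkpoints.** ACE-Merging and ACTMat use the Gram matrix of the update as a covariance proxy, justified by additional assumptions on the gradients (Xu et al., 2026; Abdel Hameed et al., 2026). Anonymous (2027) shows that a one-layer endpoint does not identify the covariance. Our estimator also uses the update Gram, but as the right-hand side of an equation whose coefficient comes from both layers. Reconstruction methods recover individual samples by exploiting nonlinear activations or feature maps (Haim et al., 2022; Wang et al., 2023; Tansley et al., 2026). That mechanism is absent here.

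**Conservation laws.** Gradient flow conserves $UU^\top-V^\top V$ (Arora et al., 2018; Du et al., 2018). For two factors at full rank there are no further data-independent laws (Marcotte et al., 2023), and finite steps break the conservation (Kunin et al., 2021). Yi & You (2026), the closest work on the geometry, classify the surviving laws and count the directions reachable by varying the gradients or the presentation times of examples. Here every gradient comes from one fixed covariance, and we must decide whether varying that covariance alone produces independent motions. Our convergence argument follows Min et al. (2021) and Zhang & Peyré (2026); the latter also use the propagator in Appendix B.1.

**Memory of the training path.** Ger & Barak (2026) show that quantities invisible to the loss can store training history in low-rank recurrent networks. They attribute the lack of such memory in their linear model to the conserved balance. In our model, memory survives exact conservation. Recovering paths from iterated integrals is the subject of signature inversion (Pfeffer et al., 2019). We also borrow Gramian-normalized coordinates from linear systems theory (Moore, 1981) and a resolvent argument from Davies & Simon (2006).

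## 3 What Can a Two-Layer Checkpoint Identify?

### 3.1 The factored regression problem

A *task* is a pair $(H,W^\star)$, with input covariance $H\succ0$ in $\mathbb R^{n\times n}$ and label map $W^\star\in\mathbb R^{m\times n}$. The loss is

$$\tfrac12\operatorname{tr}[(VU-W^\star)H(VU-W^\star)^\top],\qquad U\in\mathbb R^{h\times n},\quad V\in\mathbb R^{m\times h},\quad h\ge n.$$

A frozen additive base matrix can be absorbed into $W^\star$. GD with a known step $\eta>0$ is

$$U_{t+1}=U_t+V_t^\top D_t,\qquad V_{t+1}=V_t+D_tU_t^\top,\qquad D_t=\eta(W^\star-V_tU_t)H. \tag{1}$$

Gradient flow is

$$\dot U=V^\top G,\qquad \dot V=GU^\top,\qquad G=(W^\star-VU)H. \tag{2}$$

The observer sees only the initial and final factors. A task is *compatible* with them if it produces those final factors from that initialization.

Write $W_t=V_tU_t$, $A=W^\star-W_0$ and $\Delta=W_T-W_0$. Let $P_S$ project onto $S=\operatorname{row}(\Delta)$. Following Anonymous (2027), the *normalized geometry on $S$* is $P_SHP_S/\operatorname{tr}(P_SHP_S)$.

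The *orthonormal start* is $U_0^\top U_0=I$, $V_0=0$. Freezing $U$ there recovers the one-layer model. From this start the columns of $U_t$ and $V_t^\top$ stay in $\operatorname{range}(U_0)$, so we take $h=n$ and $U_0=I$ whenever we use it.

### 3.2 Information boundary under gradient flow

Let $\mathcal Z$ be the open set of initializations for which $U_0U_0^\top-V_0^\top V_0$ has $n$ positive eigenvalues. When $h\ge n+m$, it has full measure by Sylvester's law of inertia. From $\mathcal Z$, the flow converges to a factorization of $W^\star$ (Lemma 2). Rescaling $H$ only rescales time, so we normalize its trace.

**Theorem 1 (Flow boundary).** *Put*

$$k=\min(m,h-n),\qquad w=\binom m2-\binom{m-k}2.$$

*For almost every initialization in $\mathcal Z$ and almost every task, the following hold.*

***(a) Dimension.*** *The unit-trace covariances compatible with the limit of (2) form a manifold of dimension $\max(0,n-1-w)$. In particular, for $h\ge n+m$ they form a discrete set if and only if*

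$$\binom m2\ge n-1. \tag{3}$$

***(b) Geometry on the update.*** *If $m\ge2$ and $w<n-1$, the normalized geometry on $S$ is not constant on this manifold.*

Conservation leaves $\binom n2+w$ directions in which the factorization can vary at fixed product. A normalized covariance has $\binom n2+n-1$ parameters. This count gives the lower bound on the ambiguity. The main work is to show that it is attained.

Appendix B does so using the areas swept out by the training path. The input-side area determines $H$, to first order, up to $n$ weights. For a suitable task and initialization, each visible entry of the output-side area removes one more degree of freedom, until only the scale remains.

**Table 1: Generic ambiguity at convergence for $n=768$.**

| Model | Outputs $m$ | Width $h$ | Dimension of ambiguity |
|---|---|---|---|
| One layer | any | – | 295,295 |
| Two layers | any | 768 | 767 |
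| Two layers | 768 | 769 | 0 |
| Two layers | 39 | $\ge807$ | 26 |
| Two layers | 40 | $\ge808$ | 0 |

### 3.3 Information boundary under finite steps

At the orthonormal start, define the *balance defect* $B_t=I-U_tU_t^\top+V_t^\top V_t$. Expanding (1) gives the standard identity

$$B_{t+1}-B_t=U_tD_t^\top D_tU_t^\top-V_t^\top D_tD_t^\top V_t. \tag{4}$$

For small updates, $B_T$ is therefore close to $\sum_tD_t^\top D_t$. This additional record removes the need for many outputs or spare hidden units.

**Theorem 2 (Step boundary).** *Fix $\eta>0$ and $T\ge1$, and put $q=\max(0,n-m(T-1))$. For the orthonormal start, and for almost every initialization, almost every task has the following property. The tasks compatible with $(U_T,V_T)$ form a manifold of dimension $q(q+1)/2$. In particular, they are finite in number if and only if*

$$m(T-1)\ge n. \tag{5}$$

Appendix C also exhibits a family of that dimension along which every iterate is unchanged. Thus, near a generic task, the final checkpoint is as informative as the whole trajectory.

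## 4 Fusion Guided by the Balance Defect

### 4.1 Exact identification and closed-form recovery

Theorems 1 and 2 allow exceptional tasks and discrete ambiguity. We now remove both for small updates. Define the Krylov space

$$\mathcal K=\operatorname{row}(A)+H\operatorname{row}(A)+H^2\operatorname{row}(A)+\cdots,$$

and let $H_{\mathcal K}$ be the restriction of $H$ to it. We have $\mathcal K=\mathbb R^n$ unless $A$ annihilates an eigenvector of $H$. This is the generic case even for one output.

Fix $0<\mu\le L\le1/\eta$, and put $\kappa=L/\mu$ and $\chi=2n\kappa$. Let $\Theta_\varepsilon$ be the class of tasks with $\mu I\preceq H\preceq LI$ and $\|A\|_F\le\varepsilon$.

**Theorem 3 (Exact identification).** *There are absolute constants $c,C$ with the following property. Run (1) from the orthonormal start, with*

$$\varepsilon\le\chi^{-C},\qquad \frac{Cn\log\chi}{\eta\mu}\le T\le\infty.$$

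***(a) Compatible tasks.*** *For every task in $\Theta_\varepsilon$, $B_T\succeq0$ and $\operatorname{range}(B_T)=\mathcal K\supseteq S$. Another task in $\Theta_\varepsilon$ gives the same checkpoint if and only if it has the same label map and its covariance agrees with $H$ on $\mathcal K$.*

***(b) Recovery.*** *Let $\widehat N$ be the unique solution on $\mathcal K$ of*

$$\widehat NB_T+B_T\widehat N=\Delta^\top\Delta+B_T. \tag{6}$$

*Then $\widehat N\succ0$, and $\widehat H=(\eta\widehat N)^{-1}$ satisfies*

$$(1-\delta)H_{\mathcal K}\preceq\widehat H\preceq(1+\delta)H_{\mathcal K},\qquad \delta=\chi^{c}\left(\varepsilon^2+e^{-\eta\mu T/(24n)}\right)\le\tfrac12. \tag{7}$$

In particular, the checkpoint determines $P_SHP_S$, including its scale. The identification in (a) is exact for the nonlinear recursion (1). The bound on $\varepsilon$ depends on neither the step size nor the smallest positive eigenvalue of $B_T$, which can be arbitrarily small within $\Theta_\varepsilon$. Appendix D obtains this uniformity by measuring every error relative to $B_T$.

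### 4.2 Attaining the oracle merge

For experts with updates $\Delta_i$ and covariances $H_i$, the oracle response objective is

$$\mathcal J(M)=\sum_i\operatorname{tr}[(M-\Delta_i)H_i(M-\Delta_i)^\top].$$

Its minimizer is the RegMean update $M^\star=(\sum_i\Delta_iH_i)(\sum_iH_i)^{-1}$.

**Corollary 1 (Factors versus end-to-end updates).** *Consider experts as in Theorem 3, each with $\mathcal K_i=\mathbb R^n$.*

***(a)*** *Their checkpoints determine $M^\star$. Replacing each $H_i$ by $\widehat H_i$ gives a closed-form update with $\mathcal J(\widehat M)\le\frac{1+\delta}{1-\delta}\mathcal J(M^\star)$.*

***(b)*** *Let $m=n=2$ and $T=\infty$. For every rule that reads only the updates $\Delta_i$, there are two such experts on which its output satisfies $\mathcal J(M)\ge\frac{(\kappa+1)^2}{4\kappa}\mathcal J(M^\star)>0$.*

## 5 Conclusion

One hidden layer moves the checkpoint information boundary to the thresholds (3) and (5). At convergence, the additional information lies entirely in how the layers factor the predictor. Multiplying them together before merging discards it.

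The results concern noiseless full-batch regression in exact arithmetic. Small eigenvalues of $B_T$ can make (6) sensitive to rounding, and we make no empirical claim about large models. Outside the regime of Theorem 3, we have not shown that the discrete sets in Theorems 1 and 2 are single points.

---

**Appendix Contents.** Appendix A collects facts about generic ranks. Appendices B, C and D prove Theorems 1, 2 and 3, and Appendix D.5 proves Corollary 1. Auxiliary notation is local to each appendix.

## A Generic Ranks and Fibers

A real-analytic map on a connected open set attains its maximal rank almost everywhere, since a nonzero analytic minor has a null zero set. The same holds jointly in any analytic parameters.

To bound the maximal rank from below, we use two facts. Composition with another map cannot raise the rank. Also, maps that are $C^1$-close to a limit map have at least its rank at a given point. Each rescaled family below extends analytically to its limiting parameter value, so its convergence is locally $C^1$.

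**Lemma 1 (Generic fibers).** *Let $f$ be real-analytic on a connected open subset of $\mathbb R^d$, with maximal rank $\rho$. For almost every $x$, the entire fiber $f^{-1}(f(x))$ is a manifold of dimension $d-\rho$.*

*Proof.* The set $X_0$ where the rank is below $\rho$ is closed and null. For a smooth map, the image of that set has zero $\rho$-dimensional Hausdorff measure (Federer, 1969, Theorem 3.4.3). Off $X_0$, the map is locally a submersion onto a $\rho$-dimensional manifold. Hence $f^{-1}(f(X_0))$ is null. The remaining fibers avoid $X_0$, and the constant rank theorem applies to them. □

## B Proofs for the Flow Boundary

### B.1 The limit map

Put

$$Z=[U,V^\top],\qquad J=\operatorname{diag}(I_n,-I_m),\qquad X(G)=\begin{bmatrix}0&G^\top\\G&0\end{bmatrix}.$$

Equation (2) reads $\dot Z=ZX(G)$. Thus $Z(t)=Z_0g(t)$, where $\dot g=gX(G)$ and $g(0)=I$. Since $XJ+JX=0$, we have $gJg^\top=J$.

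**Lemma 2 (Analytic limit).** *For $Z_0\in\mathcal Z$, the residual $E=W^\star-VU$ decays exponentially. The limit $g_\infty$ exists and is analytic in $(Z_0,W^\star,H)$.*

*Proof.* The matrix $ZJZ^\top=UU^\top-V^\top V$ is conserved. If $\lambda>0$ is its $n$th largest eigenvalue, then $U^\top U\succeq\lambda I$ at all times. The residual obeys

$$\dot E=-\mathcal ME,\qquad \mathcal ME=EHU^\top U+VV^\top EH. \tag{8}$$

For the inner product $\langle E,E'\rangle=\operatorname{tr}(EHE'^*)$ on complex matrices,

$$\operatorname{Re}\langle\mathcal ME,E\rangle\ge\lambda\,\lambda_{\min}(H)\langle E,E\rangle.$$

So $E$ decays exponentially, and $g$ exists for all time and converges.

Fix a real parameter value and its inner product. The differential equations are polynomial, so they extend to complex parameters. The last inequality holds, with half the constant, on a complex neighborhood of the parameter value and of $g_\infty$. Choose $t_0$ so that $E(t_0)$ and $g(t_0)-g_\infty$ are very small. They remain small for nearby complex parameters. After $t_0$, the residual decays exponentially while $g$ stays in the neighborhood. Hence $g$ moves by only $O(\|E(t_0)\|)$ and never leaves it. The holomorphic maps $g(t)$ therefore converge uniformly, and their limit is holomorphic. □

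Shrinking $V_0$ to zero keeps an initialization in $\mathcal Z$. Hence $\mathcal Z$ is connected when $h>n$. When $h=n$, its two components are exchanged by a reflection of the hidden layer, which commutes with the flow. It therefore suffices to compute the maximal rank of $H\mapsto Z_\infty$ over all parameters. We show that it equals

$$\binom n2+\ell,\qquad \ell=\min(w,n-1). \tag{9}$$

### B.2 Upper bound on the rank

Scale invariance bounds the rank by $\binom{n+1}2-1=\binom n2+n-1$.

Differentiating $g_\infty Jg_\infty^\top=J$ shows that every variation of $Z_\infty$ lies in

$$\mathcal T=\{Z_\infty\Omega J:\Omega^\top=-\Omega\}.$$

A skew matrix supported on $\ker Z_\infty$ contributes zero, and $\dim\ker Z_\infty\ge m-k$. Thus $\dim\mathcal T\le\binom{n+m}2-\binom{m-k}2$.

The differential of $Z\mapsto VU$ sends $Z_\infty X(G)\in\mathcal T$ to $GU^\top U+VV^\top G$. This is an invertible function of $G$, so the differential maps $\mathcal T$ onto $\mathbb R^{m\times n}$. Variations of $H$ leave the product equal to $W^\star$, so they lie in its kernel. Their rank is at most $\dim\mathcal T-mn\le\binom n2+w$.

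### B.3 Reduction to two areas

Fix $C\in\mathbb R^{m\times n}$ and a symmetric $P_1$. Let $\pi$ extract the first $k$ rows of a matrix, and write $\mathcal L(X)=HX+XH$. We show that the maximal rank is at least the rank, at any point, of

$$\Psi(H)=\Big(H\mathcal L^{-1}(C^\top C),\ \ \pi\big(C\,\mathcal L^{-1}([P_1,H])\,C^\top\big)\Big). \tag{10}$$

Take $P=I+\sigma P_1\succ0$ and $W^\star=sCP$. Let $Z_0=\operatorname{diag}(P^{1/2},\beta[I_k,0])$, padded with zero rows. This lies in $\mathcal Z$ for every $\beta$. For $\beta\ne0$, knowing $Z_\infty$ is equivalent to knowing the first $n+k$ rows of $g_\infty$. By Lemma 2, we may bound the rank of these rows at $\beta=0$.

At $\beta=0$ the initial residual is $sCP$. Exponential decay gives $g(t)=I+O(s)$ uniformly in time. Equation (8) then gives $G=sG_1+O(s^2)$ in $L^1(0,\infty)$, where

$$G_1(t)=Y(t)PH,\qquad Y(t)=Ce^{-tPH}=\int_t^\infty G_1.$$

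Expand $g_\infty$ in iterated integrals of $X(G)$. Its diagonal blocks are

$$I+s^2\int_0^\infty G_1^\top Y\,dt+O(s^3),\qquad I+s^2\int_0^\infty G_1Y^\top dt+O(s^3).$$

Subtract $I$, divide by $s^2$, and let $s\to0$. Splitting the second integral into symmetric and skew parts gives

$$\int G_1Y^\top dt=\tfrac12CC^\top+\tfrac\sigma2\int Y[P_1,H]Y^\top dt.$$

Subtract the constant $\frac12CC^\top$, divide this block by $\sigma/2$, and let $\sigma\to0$. Since $\mathcal L^{-1}(X)=\int_0^\infty e^{-tH}Xe^{-tH}dt$, the visible parts of the two blocks tend to (10).

### B.4 A chain of independent areas

**Lemma 3 (Chain basis).** *Let $\varphi$ be an alternating bilinear map on $\mathbb R^m$ whose values span a space of dimension $w\ge1$. If $\varphi(c_1,\cdot)\ne0$, there are $c_2,\dots,c_{w+1}$ such that the vectors $\varphi(c_j,c_{j+1})$, $1\le j\le w$, form a basis.*

*Proof.* The case $w=1$ is immediate. For $w\ge2$, we claim that some $\varphi(c,\cdot)$ has rank at least two. Take independent values $\varphi(x,y)$ and $\varphi(x',y')$. Choose $z$ with $\varphi(x,z)\ne0$ and $\varphi(x',z)\ne0$. If every rank were at most one, consecutive members of

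$$\varphi(x,y),\quad\varphi(x,z),\quad\varphi(x',z),\quad\varphi(x',y')$$

would be parallel, a contradiction.

A generic $c_2$ therefore has $\operatorname{rank}\varphi(c_2,\cdot)\ge2$ and $\varphi(c_1,c_2)\ne0$. Modulo $\varphi(c_1,c_2)$, the map $\varphi(c_2,\cdot)$ is still nonzero. Apply induction in the quotient, starting from $c_2$. □

Write $x\wedge y=xy^\top-yx^\top$. The values of $\pi(x\wedge y)$ span a space of dimension $w$. By Lemma 3, we can choose the columns $c_1,\dots,c_n$ of $C$ so that $\pi(c_j\wedge c_{j+1})$, $j\le\ell$, are independent. (There is no condition if $\ell=0$.) After a small perturbation, $C$ also has full rank and distinct nonzero column norms.

Define $\mathcal N(X)=H^{1/2}\mathcal L^{-1}(X)H^{1/2}$, and take $H=\operatorname{diag}(\rho^2,\rho^4,\dots,\rho^{2n})$ with $\rho>0$. Then $\mathcal N$ multiplies entry $(i,j)$ by

$$\frac{\rho^{|i-j|}}{1+\rho^{2|i-j|}}.$$

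As $\rho\to0$, the matrix $\Sigma=\mathcal N(C^\top C)$ tends to $\frac12\operatorname{diag}(\|c_j\|^2)$. So it has distinct positive eigenvalues, with orthonormal eigenvectors $o_j$ tending to the standard basis. The matrix $o_j\wedge o_{j+1}$ has zero diagonal, which gives

$$\omega_j:=\pi\big(C\,\mathcal N(o_j\wedge o_{j+1})\,C^\top\big)=\rho\,\pi(c_j\wedge c_{j+1})+o(\rho).$$

Fix $\rho$ so small that $\omega_1,\dots,\omega_\ell$ are independent. Since $\mathcal N$ is a bijection on symmetric matrices, we can now choose $P_1$ with

$$\mathcal N(P_1)=\sum_{j\le\ell}\big(o_jo_{j+1}^\top+o_{j+1}o_j^\top\big).$$

### B.5 Proof of Theorem 1

Hold $C$ and $P_1$ fixed. Let $\delta H=H^{1/2}\Xi H^{1/2}$ lie in the kernel of $d\Psi$ at the chosen $H$.

**The input-side area.** The product $\Psi_1(H)H$ is symmetric for every $H$. Since $\delta\Psi_1=0$, the matrix

$$\Psi_1\,\delta H=H^{1/2}\Sigma\,\Xi H^{1/2}$$

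is symmetric. Thus $\Xi$ commutes with $\Sigma$, and $\Xi=\sum_j\xi_jo_jo_j^\top$.

**The output-side area.** Put $R=\mathcal L^{-1}(P_1)$ and $Q=\mathcal L^{-1}([P_1,H])=RH-HR$. Then $P_1-Q=2HR$ and $P_1+Q=2RH$. Differentiating $HQ+QH=[P_1,H]$ gives

$$\mathcal L(\delta Q)=2HR\,\delta H-2\,\delta H\,RH=2H^{1/2}[\mathcal N(P_1),\Xi]H^{1/2}.$$

Consequently,

$$0=\delta\Psi_2=2\sum_{j\le\ell}(\xi_{j+1}-\xi_j)\,\omega_j.$$

The kernel therefore lies in the space $\mathcal V$ of such $\Xi$ with $\xi_1=\dots=\xi_{\ell+1}$. This space has dimension $n-\ell$, so the rank is at least $\binom n2+\ell$. This proves (9).

All compatible tasks have the same label map $V_\infty U_\infty$. By Lemma 1, their covariances generically form a manifold of dimension $n-\ell$. It is invariant under scaling, so its unit-trace slice has dimension $n-1-\ell$. This proves (a).

**Geometry on $S$.** Let $m\ge2$ and $\ell<n-1$. Append to the limit map the function

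$$\psi(H)=\frac{AHA^\top}{\operatorname{tr}(AHA^\top)},$$

which depends on $H$ only through the normalized geometry on $S$. It is analytic on the connected set $A\ne0$. In the limits of Appendix B.3, $A$ is replaced by $C$.

The space $\mathcal V$ contains $\Xi=o_no_n^\top$. For this variation, $C\,\delta H\,C^\top=zz^\top$ with $z=CH^{1/2}o_n$, and

$$\|z\|^2=o_n^\top(H\Sigma+\Sigma H)o_n>0.$$

Since $CHC^\top$ has rank at least two, it is not proportional to $zz^\top$. Thus $d\psi$ does not vanish on $\mathcal V$, and the augmented map has maximal rank greater than (9). Almost everywhere, $d\psi$ is therefore nonzero on the tangent space of the fiber. This proves (b). □

## C Proofs for the Step Boundary

Absorb $\eta$ into $H$, and put $p=m(T-1)$. The checkpoint is polynomial in the task and the initialization. We show that its rank with respect to the task never exceeds

$$mn+\rho_n,\qquad \rho_n=\binom{n+1}2-\binom{q+1}2=\sum_{j=1}^n\min(j,p),$$

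and that this value is attained at the orthonormal start. Lemma 1 then proves Theorem 2, since a discrete semialgebraic set is finite.

### C.1 Tasks with the same trajectory

The matrices $W_t-W_0$, $1\le t<T$, have a common kernel of dimension at least $q$. Let $E$ be a small symmetric matrix supported on that kernel. Put $H'=H+E$ and $A'=AH(H')^{-1}$. Then

$$(A'-(W_t-W_0))H'=(A-(W_t-W_0))H,\qquad 0\le t<T.$$

By induction, the two tasks have identical iterates. This gives the upper bound.

### C.2 Reduction to the sum of squared steps

At the orthonormal start, replace $A$ by $sA$ and let $s\to0$. Then $D_t/s\to AH(I-H)^t$. By (1) and (4), the pair $(V_T/s,B_T/s^2)$ tends to

$$\Big(Y,\ \sum_{t<T}\theta_t(H)Y^\top Y\theta_t(H)\Big),$$

where

$$Y=AH\sum_{t<T}(I-H)^t,\qquad \theta_t(x)=\frac{(1-x)^t}{\sum_{j<T}(1-x)^j}.$$

For $0\prec H\prec I$, we may use $(Y,H)$ as coordinates.

Put $\phi_t=\theta_t-1/T$, and let $F$ stack the matrices $Y\phi_t(H)$ vertically. The second component above equals $F^\top F+Y^\top Y/T$. It suffices to show that $H\mapsto F^\top F$ has rank at least $\rho_n$ at some $(Y,H)$. By analyticity, we may use any symmetric $H\prec I$.

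The vector $\phi(x)=(\phi_t(x))_{t<T}$ vanishes at $x=0$. On any open interval its values span $\mathbf 1^\perp\subset\mathbb R^T$, because the powers of $1-x$ are independent. The columns of $F$ lie in $\mathcal E=\mathbf 1^\perp\otimes\mathbb R^m$, which has dimension $p$. For diagonal $H$, they are arbitrary vectors of the form $\phi(x)\otimes z$. Hence $F$ has generic rank $\min(n,p)$.

### C.3 Adding one input

We use induction on $n$, starting from the empty case. In dimension $n-1$, choose generic $(Y_0,H_0)$ with $0\prec H_0\prec I$. Then $H_0\mapsto F_0^\top F_0$ has rank at least $\rho_{n-1}$, and $F_0$ has rank $\min(n-1,p)$. For $x$ near zero, set

$$Y=[Y_0,\ sz],\qquad H=\begin{bmatrix}H_0&s(H_0-xI)c\\ sc^\top(H_0-xI)&x\end{bmatrix}.$$

The upper off-diagonal block of $\phi_t(H)$ is $s(\phi_t(H_0)-\phi_t(x)I)c+O(s^2)$. Therefore

$$F=[F_0+O(s),\ s\zeta+O(s^2)],\qquad \zeta=F_0c+\phi(x)\otimes(z-Y_0c).$$

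Divide the last row and the last column of $F^\top F$ by $s$, and let $s\to0$. The limit map is

$$(H_0,c,x)\mapsto\big(F_0^\top F_0,\ F_0^\top\zeta,\ \|\zeta\|^2\big).$$

Its Jacobian is block triangular. We need the last two components to have rank $\min(n,p)$ in $(c,x)$.

At $x=0$, the derivative of $F_0^\top\zeta$ in $c$ is $F_0^\top F_0$. This suffices if $p\le n-1$.

If $p\ge n$, that derivative is invertible, and $(F_0^\top\zeta,x)$ are coordinates near $(c,x)=(0,0)$. Let $\Pi\ne0$ project onto the orthogonal complement of $\operatorname{range}(F_0)$ in $\mathcal E$. Choose $z$ so that $\Pi(\phi(x)\otimes z)$ is not identically zero. The function

$$\|\Pi\zeta\|^2=\|\zeta\|^2-(F_0^\top\zeta)^\top(F_0^\top F_0)^{-1}F_0^\top\zeta$$

vanishes on $x=0$, but not on a neighborhood of $(0,0)$. In the new coordinates its $x$-derivative is therefore nonzero somewhere. At that point the rank is $n$, which completes the induction. □

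## D Exact Identification and Recovery

Absorb $\eta$ into $H$, $\mu$ and $L$, so that $L\le1$. Unmarked norms are operator norms. We write $x\lesssim y$ if $x\le\chi^{c'}y$ for an absolute constant $c'$ independent of $C$. Put

$$\theta=e^{-\mu/(24n)},\qquad \xi=\varepsilon^2+\theta^T.$$

Taking $C$ large makes $\xi$ smaller than any required fixed power of $1/\chi$.

By induction, the rows of $V_t$ and $D_t$, and the rows and columns of $U_t-I$, lie in $\mathcal K$. So the trajectory depends only on $A$ and $H_{\mathcal K}$. This proves the "if" direction of Theorem 3(a). It also shows that $S\subseteq\mathcal K$ and that $B_T$ vanishes on $\mathcal K^\perp$. From now on, restrict all matrices to $\mathcal K$. If $A=0$, the restricted statements are vacuous.

### D.1 Normalized coordinates

The Gramian

$$\Gamma=\sum_{t\ge0}(I-H)^tHA^\top AH(I-H)^t$$

is positive definite on $\mathcal K$. Summing in an eigenbasis of $H$ gives $\operatorname{tr}\Gamma\le L\varepsilon^2$. Define

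$$\Lambda=\Gamma/\mu,\quad R=\Lambda^{1/2},\quad a=AR^{-1},\quad \mathsf H=RHR^{-1},\quad \mathsf N=\mathsf H^{-1},\quad \mathsf F=I-\mathsf H.$$

Then $\|\Lambda\|\lesssim\varepsilon^2$. The next bounds hold however ill-conditioned $R$ is.

**Lemma 4 (Uniform bounds).** *For all $t\ge0$,*

$$\|a\|\lesssim1,\qquad \|\mathsf H\|\lesssim\mu,\qquad \|\mathsf N\|\lesssim1/\mu,\qquad \|\mathsf F^t\|\lesssim\theta^{2t}. \tag{11}$$

*Proof.* The identity $\Gamma-(I-H)\Gamma(I-H)=HA^\top AH$ gives

$$\mathsf F^\top\mathsf F\preceq I,\qquad a^\top a=\mu(\mathsf N+\mathsf N^\top-I).$$

Taking traces in the second identity gives $\|a\|_F^2\le2n$.

Any complex matrix $X$ with $X+X^*\succeq0$ satisfies

$$\|X\|\le2\sum_i|\lambda_i(X)|.$$

Indeed, in upper-triangular Schur form, the $2\times2$ minors of $X+X^*$ give $|X_{ij}|^2\le4|X_{ii}||X_{jj}|$, and we sum over entries. Since $\mathsf F$ is a contraction, this applies to $\mathsf H$ and to $(I-z\mathsf F)^{-1}$ for $|z|=1$. The eigenvalues of $\mathsf F$ lie in $[0,1-\mu]$, so

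$$\|\mathsf H\|\le2nL,\qquad \|(I-z\mathsf F)^{-1}\|\le\nu:=2n/\mu.$$

The case $z=1$ bounds $\mathsf N$.

For a unit vector $x$, the series $(I-z\mathsf F)^{-1}\sum_{t<j}z^t\mathsf F^tx$ has coefficients $(t+1)\mathsf F^tx$ for $t<j$. Parseval's identity and contractivity give

$$\tfrac13j^3\|\mathsf F^jx\|^2\le\sum_{t<j}(t+1)^2\|\mathsf F^tx\|^2\le\nu^2j.$$

For $j=\lceil5\nu\rceil\le6\nu$, we obtain $\|\mathsf F^j\|\le\sqrt3/5<1/e$. Hence $\|\mathsf F^t\|\le3e^{-t/(6\nu)}=3\theta^{2t}$. □

### D.2 The nonlinear trajectory

Write

$$U_t=I+Ru_tR,\qquad V_t=v_tR,\qquad D_t=d_tR,\qquad A-V_tU_t=e_tR.$$

Then $u_0=0$, $v_0=0$, and (1) becomes exactly

$$\begin{aligned}e_t&=a-v_t(I+\Lambda u_t),& d_t&=e_t\mathsf H,\\ u_{t+1}&=u_t+v_t^\top d_t,& v_{t+1}&=v_t+d_t(I+\Lambda u_t^\top).\end{aligned} \tag{12}$$

It follows that $e_{t+1}=e_t\mathsf F-f_t$, where

$$f_t=d_t\big[(I+\Lambda u_t^\top)(I+\Lambda u_t)-I\big]+v_{t+1}\Lambda v_t^\top d_t. \tag{13}$$

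**Lemma 5 (Trajectory bounds).** *Suppose (11) holds and $\|\Lambda\|\lesssim\varepsilon^2$. For $C$ large enough, the solution of (12) satisfies*

$$\|e_t\|\lesssim\theta^t,\qquad \|d_t\|\lesssim\mu\theta^t,\qquad \|u_t\|+\|v_t\|\lesssim1,\qquad \|f_t\|\lesssim\varepsilon^2\mu\theta^t, \tag{14}$$

*and $\|e_t-a\mathsf F^t\|\lesssim\varepsilon^2\theta^t$. If $(a',\mathsf H')$ also satisfies (11), the differences between the two solutions with the same $\Lambda$ obey (14) with an extra factor*

$$\omega=\|a-a'\|+\|\mathsf H-\mathsf H'\|/\mu.$$

*Proof.* Choose $2\le K\lesssim1$ that bounds the implied factors in (11) and satisfies $\sum_{t\ge-1}\theta^t\le K/\mu$. We may assume $80K^{11}\|\Lambda\|\le1$.

Suppose that $\|e_s\|\le2K^2\theta^s$ and $\|u_s\|\le8K^8$ for $s\le t$. Then $\sum_{s\le t}\|d_s\|\le2K^4$. Hence $\|v_s\|\le4K^4$ for $s\le t+1$, and $\|u_{t+1}\|\le8K^8$. Equation (13) gives $\|f_s\|\le80K^{11}\|\Lambda\|\mu\theta^s$. Therefore

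$$\|e_{t+1}-a\mathsf F^{t+1}\|\le\sum_{s\le t}\|f_s\|K\theta^{2(t-s)}\le80K^{13}\|\Lambda\|\theta^{t+1}\le K^2\theta^{t+1}.$$

This closes the induction and proves the bounds for one solution.

For two solutions, let $x=\sup_t\theta^{-t}\|e_t-e_t'\|$, which is finite. Let $\bar u$ and $\bar v$ be the suprema of $\|u_t-u_t'\|$ and $\|v_t-v_t'\|$. Subtracting the recursions gives

$$\|d_t-d_t'\|\lesssim\mu\theta^t(x+\omega),\qquad \bar v\lesssim x+\omega+\varepsilon^2\bar u,\qquad \bar u\lesssim x+\omega+\bar v.$$

Thus $\bar u+\bar v\lesssim x+\omega$. Every term of (13) contains $\Lambda$, so $\|f_t-f_t'\|\lesssim\varepsilon^2\mu\theta^t(x+\omega)$. Finally,

$$e_{t+1}-e_{t+1}'=(e_t-e_t')\mathsf F-e_t'(\mathsf H-\mathsf H')-(f_t-f_t').$$

Summing as before gives $x\lesssim\omega+\varepsilon^2(x+\omega)$. Hence $x\lesssim\omega$. □

In particular, the factors converge, and the formulas below include $T=\infty$.

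### D.3 What the checkpoint measures

Put $b=R^{-1}B_TR^{-1}$, $y=\Delta R^{-1}=a-e_T$ and $\gamma=\sum_{t<T}d_t^\top d_t$. By (4),

$$b=\sum_{t<T}\big[(I+u_t\Lambda)d_t^\top d_t(I+\Lambda u_t^\top)-v_t^\top d_t\Lambda d_t^\top v_t\big].$$

Every term of $b-\gamma$ contains $\Lambda$ and two factors $d_t$. Thus $\|b-\gamma\|\lesssim\varepsilon^2\mu$. The definition of $\Gamma$ gives $\sum_{t\ge0}(a\mathsf F^t\mathsf H)^\top(a\mathsf F^t\mathsf H)=\mu I$. Lemma 5 then yields $\|b-\mu I\|\lesssim\xi\mu$, and so

$$\tfrac12\Gamma\preceq B_T\preceq\tfrac32\Gamma. \tag{15}$$

This proves $B_T\succeq0$ and $\operatorname{range}(B_T)=\mathcal K$.

Next, substitute $v_t=a-d_t\mathsf N-v_t\Lambda u_t$ into $u_T=\sum_{t<T}v_t^\top d_t$. Using $\sum_{t<T}d_t=y-\sum_{t<T}f_t$, we obtain the exact identity

$$\mathsf N^\top b=y^\top y-u_T+r, \tag{16}$$

where

$$r=e_T^\top y+\mathsf N^\top(b-\gamma)-a^\top\sum_{t<T}f_t-\sum_{t<T}u_t^\top\Lambda v_t^\top d_t.$$

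For two solutions as in Lemma 5, $\|\mathsf N-\mathsf N'\|\lesssim\omega/\mu$. Applying that lemma to each term gives

$$\|r\|\lesssim\xi,\qquad \|r-r'\|\lesssim\xi\omega. \tag{17}$$

### D.4 Proof of Theorem 3

**Uniqueness.** Suppose two tasks in $\Theta_\varepsilon$ have the same checkpoint. They share $B_T$. By (15), they share $\mathcal K$, and $\Gamma/3\preceq\Gamma'\preceq3\Gamma$. Hence $R'R^{-1}$ and its inverse have norm at most $\sqrt3$.

We may therefore normalize both tasks with the same $R$. For the second task, this changes the bounds (11) by a factor of at most three. Lemma 5 and (16)–(17) apply, and the two solutions have the same $b$, $y$ and $u_T$. Subtracting gives

$$a-a'=e_T-e_T',\qquad (\mathsf N-\mathsf N')^\top b=r-r'.$$

Since $b\succeq\mu I/2$, we obtain $\|a-a'\|\lesssim\xi\omega$ and $\|\mathsf N-\mathsf N'\|\lesssim\xi\omega/\mu$. The identity $\mathsf H-\mathsf H'=\mathsf H(\mathsf N'-\mathsf N)\mathsf H'$ now gives $\omega\lesssim\xi\omega$. For $C$ large, this forces $\omega=0$. Thus $A=A'$ and $H_{\mathcal K}=H'_{\mathcal K}$, proving (a).

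**Recovery.** The definitions of $B_T$ and $\Delta$ give

$$b=-u_T-u_T^\top-u_T\Lambda u_T^\top+v_T^\top v_T,\qquad y=v_T(I+\Lambda u_T).$$

Add (16) to its transpose and eliminate $u_T+u_T^\top$. The result is

$$\mathsf N^\top b+b\mathsf N=y^\top y+b+r_1,\qquad \|r_1\|\lesssim\xi.$$

Multiply by $R$ on both sides and subtract (6). With $E=H^{-1}-\widehat N$,

$$EB_T+B_TE=B_T^{1/2}QB_T^{1/2},\qquad Q=B_T^{-1/2}Rr_1RB_T^{-1/2}.$$

By (15), $\|Q\|\le2\|r_1\|/\mu$. In an eigenbasis of $B_T$, with eigenvalues $\beta_i>0$,

$$|E_{ij}|=\frac{\sqrt{\beta_i\beta_j}}{\beta_i+\beta_j}\,|Q_{ij}|\le\tfrac12|Q_{ij}|.$$

Hence $\|E\|_F\lesssim\xi/\mu$ and $\|H^{1/2}\widehat NH^{1/2}-I\|\lesssim\xi$. For $C$ large, $\widehat N$ is positive definite, and inversion gives (7). □

### D.5 Proof of Corollary 1

Theorem 3(a) determines every $H_i$, and hence $M^\star$. By (7), the objective built from the $\widehat H_i$ lies between $(1-\delta)\mathcal J$ and $(1+\delta)\mathcal J$. Comparing its values at $\widehat M$ and $M^\star$ proves (a).

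For (b), take $A_1=-A_2=\alpha I_2$ with $\alpha=\varepsilon/2$. Consider the covariances $H_1=\operatorname{diag}(L,\mu)$ and $H_2=\operatorname{diag}(\mu,L)$, and also the instance in which they are exchanged. Both instances have $\Delta_i=A_i$, so the rule returns the same $M$. The average of its two objective values is

$$\frac{L+\mu}2\big(\|M-\alpha I\|_F^2+\|M+\alpha I\|_F^2\big)\ge2\alpha^2(L+\mu).$$

Each instance has minimum $8\alpha^2L\mu/(L+\mu)$. On at least one of them, the ratio is therefore at least $(\kappa+1)^2/(4\kappa)$. □
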